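# What Memory Traces Can Remember: A Classification of Finite Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory traces are exponential moving averages of past observations. They solve some partially observable tasks at polynomial cost where windows need exponential cost, but it has been open which transition and emission probabilities make this possible. We answer this question for the prediction of a terminal reward in an arbitrary finite hidden Markov model, as the episode length grows. No observability or mixing is assumed. We prove that every nonexpansive linear recurrent memory of sublinear dimension and subexponential metric entropy is matched, up to any fixed error, by a window of constant length and finitely many modular counters. The complexity of an environment is therefore either polynomial or exponential. It is polynomial exactly when every lasting difference between two histories is recorded by a *conservation law* of the transition graph. For real forgetting factors we obtain an analogous criterion, and show that two traces are as good as any fixed number. Finally, stacks of traces reach polynomial complexity exactly when certain finite groups attached to the environment are solvable.

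## 1 Introduction

An agent that cannot see the state of its environment has to summarize its history. The best understood summary is a window of recent observations, whose cost is exponential in its length. Eberhard et al. (2025) proposed the *memory trace*

$$z_t=\lambda z_{t-1}+(1-\lambda)y_t \tag{1}$$

as an alternative. In the T-maze, where a cue must be carried through a corridor of length $T$, they showed that Lipschitz functions of a trace represent the value with metric entropy polynomial in $T$, while windows need exponential metric entropy. They left open the problem of characterizing the environments that traces can solve in terms of the transition and emission probabilities. The same question arises for the linear recurrent networks used in deep reinforcement learning (RL), whose diagonal versions are banks of traces with complex $\lambda$.

Two examples show why the answer is not obvious. Suppose that the corridor of the T-maze occasionally displays cue symbols at random. The task still requires only one bit of memory, but we will see that linear memories now need exponential complexity. On the other hand, the parity of $T$ random bits depends on every observation, and a trace recovers it at polynomial cost.

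We solve the problem for every finite environment in the regime of the T-maze result: the probabilities are fixed, the reward comes at the end, and $T$ grows.

- **Simulation (Theorem 5.1).** A linear memory of subexponential complexity predicts no better than the last $k$ observations together with finitely many counters modulo $k$. Here $k$ depends on the environment and the tolerance, but not on $T$ or on the memory. Each environment thus has a critical error at which the complexity jumps from polynomial to exponential.
- **Characterization (Theorem 5.5).** The critical error is zero if and only if any two histories with lastingly different values are separated by a conservation law. Such a law is a modular sum of observations that, along recurrent paths, depends only on the endpoints. The same theorem characterizes windows and the real traces (1).
- **Depth (Theorem 5.6).** Stacks of traces of fixed depth solve an environment at polynomial cost if and only if its groups are solvable.

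When all emission probabilities are positive, the classification is particularly simple. One layer of traces is no better than a window of constant length, while two layers solve every environment.

The main idea is that random fluctuations in the middle of an episode can be exchanged for changes at its beginning. A small memory cannot resolve most of these fluctuations. By linearity and time invariance, it then cannot resolve any integer combination of them placed at the start. The combinations form a module over a polynomial ring, and conservation laws describe its finite quotients.

## 2 Related work

Guarantees for windows rest on assumptions such as observability (Golowich et al., 2022) or decodability (Efroni et al., 2022). For linear memories, the closest works are Eberhard et al. (2025) and Zhao et al. (2026). The latter construct linear filters for deterministic and nearly deterministic transitions. Both give sufficient conditions. Limits on recall by linear recurrences have been studied by Ganguli et al. (2008) and François et al. (2025), and Zhang et al. (2026) prove a lower bound for count-based memories in a class of environments with hidden permutations. Our simulation theorem is close in spirit to reductions from streaming algorithms to modular sketches (Li et al., 2014; Hosseini et al., 2019). Deriving approximate shift invariance from an entropy bound is an idea from the theory of random walks (Benjamini et al., 2015).

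Our description of the value function extends the work of Kaijser (1975), Kochman and Reeds (2006), and Chigansky and van Handel (2010). They showed that the filter of an irreducible chain is stable exactly when normalized products of its matrices have a limit of rank one. We treat arbitrary rank and reducible chains. The finiteness of bounded groups of nonnegative matrices goes back to Flor (1969).

For deterministic tracking of group products, the role of solvability is known (Krohn and Rhodes, 1965; Merrill et al., 2024; Shakerinava et al., 2026; Shikder et al., 2026). Theorem 5.6 shows that it also governs approximate value prediction in all finite stochastic environments.

## 3 Preliminaries

**Environments.** A policy with finite memory turns a finite partially observable decision process into a hidden Markov model (HMM). An *environment* consists of a finite state space $\mathcal X$, a finite set $\mathcal Y$ of one-hot observations, an initial distribution $\mu$ (a row vector), a reward $r\in[0,1]^{\mathcal X}$, and the matrices

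$$M_y(x,x')=\mathbb P(x_t=x',\,y_t=y\mid x_{t-1}=x).$$

In the usual parametrization, $M_y(x,x')=p(x'\mid x)\,p(y\mid x')$. We put $P=\sum_yM_y$ and $M_w=M_{w_1}\cdots M_{w_n}$. An episode produces a history $h=y_1\cdots y_T$ and ends with the return $r(x_T)$.

For a nonnegative row vector $\beta$, let $V(\beta)=\beta r/\beta\mathbf 1$, with $V(0)=0$. The *value* is $v(h)=V(\mu M_h)$. The *return error* of a predictor $f$ is $\mathcal R_T(f)=\mathbb E[(f(h)-r(x_T))^2]$, and its *excess error* is $\mathcal R_T(f)-\mathcal R_T(v)=\mathbb E[(f-v)^2]$. For a statistic $S$, we write $\mathcal R_T(S)$ for the least return error of a function of $S(h)$.

Constants, including those hidden in $\lesssim$ and $\asymp$, may depend on the environment. The norm $\|\cdot\|_1$ sums the absolute values of all entries. Since $\tilde\beta(r-V(\tilde\beta)\mathbf 1)=0$, we have

$$\beta\mathbf 1\,|V(\beta)-V(\tilde\beta)|\le\|\beta-\tilde\beta\|_1. \tag{2}$$

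**Words and classes.** Let $q$ be the least common multiple of the periods of the recurrent classes of $P$. A *word* is a sequence of observations whose length is a multiple of $q$. The lengths $T,K,k,\ell,n$ below are multiples of $q$ as well, which is no restriction in the aperiodic case. A word $u$ *contains* $w$ if $u=u'wu''$ for words $u',u''$.

A *class* $C$ is a closed communicating class of $P^q$. The chain $P^q$ is aperiodic on $C$, with stationary distribution $\pi_C$. The class *emits* $w$ if $M_w(x,x')>0$ for some $x,x'\in C$. Two words $s,s'$ of equal length are *parallel in $C$* if $M_s(x,x')\,M_{s'}(x,x')>0$ for some $x,x'\in C$.

**Linear memories.** A *linear memory* is a recursion

$$z_t=\Lambda z_{t-1}+\phi(y_t),\qquad z_0=0\in\mathbb R^d,$$

with $\|\Lambda\|\le1$ and $\|\phi(y)\|\le1$ in the Euclidean norm. Up to scaling, this includes every bank of traces with complex factors $|\lambda|\le1$. A prediction is an $L$-Lipschitz function of $z_T$ with values in $[0,1]$.

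Let $N$ be the largest number of histories whose memories are pairwise at least $1/L$ apart. For $\epsilon\le1/4$, the sup-norm metric entropy $H_\epsilon$ of this class of predictors satisfies

$$N\log2\le H_\epsilon\le N(5/\epsilon)^d\log\lceil1/\epsilon\rceil .$$

The lower bound holds because every binary labeling of the $N$ histories is $L$-Lipschitz. For the upper bound, cover the memories by $N$ balls of radius $1/L$, refine to radius $\epsilon/(2L)$, and round the values. We call $d+\log N$ the *size*. In bounded dimension, it is the logarithm of the complexity measure of Eberhard et al. (2025), up to an additive constant. Always $N\le(1+2LT)^d$.

**Three types of predictors.** A sequence of predictors $(f_T)$ is *cheap* for one of the following types if it meets the corresponding condition.

- *Window:* $f_T$ depends on the last $m_T$ observations, and $T-m_T\to\infty$.
- *Real:* $f_T$ uses a bounded number of traces (1) with $\lambda\in[0,1)$, and $L=T^{O(1)}$.
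- *Linear:* $f_T$ uses a linear memory of size $o(T)$.

All parameters may depend on $T$ and on the environment. Unless a type is named, our statements hold for each of the three.

## 4 The algebra of trace space

A *conservation law* of a class $C$ is a family of maps $\chi_t:\mathcal Y\to\mathbb Z/k\mathbb Z$, periodic in $t\in\mathbb Z$, such that

$$\sum_i\chi_{t+i}(s_i)=\sum_i\chi_{t+i}(s'_i)\qquad\text{for all }t\in q\mathbb Z\text{ and all }s,s'\text{ parallel in }C.$$

This notion depends only on which probabilities are positive. The *charge* of a word $p$ is $\sum_i\chi_i(p_i)$. A law is *polynomial* if some iterated difference of $t\mapsto\chi_t$ vanishes. For the linear type every law is *admissible*, for the real type the polynomial laws are, and for windows none is.

To connect laws with traces, we replace the forgetting factor by an indeterminate $\xi$. The *formal trace* of $w$ is

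$$[w]=\sum_{i=1}^{|w|}\xi^{|w|-i}w_i\ \in\ \mathcal Z:=\mathbb Z[\xi,\xi^{-1}]^{\mathcal Y}.$$

The *noise module* $\mathcal N_C$ is the additive subgroup of $\mathcal Z$ generated by all $\xi^j([s]-[s'])$ with $j\in q\mathbb Z$ and $s,s'$ parallel in $C$. For the window, real and linear types, respectively, let

$$\mathcal I_k=\mathcal Z,\qquad \mathcal I_k=k\mathcal Z+(\xi-1)^k\mathcal Z,\qquad \mathcal I_k=k\mathcal Z+(\xi^k-1)\mathcal Z .$$

The quotient $\mathcal Z/\mathcal I_k$ is finite, and $\mathcal I_{k'}\subset\mathcal I_k$ if $k$ divides $k'$. We define $\overline{\mathcal N}_C=\bigcap_k(\mathcal N_C+\mathcal I_k)$ and the *summary*

$$S_k(h)=\big([h]\bmod\mathcal I_k,\ \text{the last $k$ observations of }h\big).$$

For the linear type, the first component counts, modulo $k$, how often each observation occurs in each residue class of time modulo $k$.

**Lemma 4.1 (Duality).**

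1. *Words $p,p'$ of equal length satisfy $[p]-[p']\in\overline{\mathcal N}_C$ if and only if they have the same charge under every admissible law of $C$.*
2. *For the linear type, $\overline{\mathcal N}_C=\mathcal N_C$. For the real type, $\overline{\mathcal N}_C\subset\mathcal N_C+(\xi-1)^j\mathcal Z$ for every $j$.*

*Proof.* Identify $(\chi_t)$ with the additive map $\xi^{-t}y\mapsto\chi_t(y)$. The admissible laws are the maps that vanish on $\mathcal N_C+\mathcal I_k$ for some $k$, apart from the zero map in the window case. Maps to $\mathbb Z/k\mathbb Z$ separate the points of $\mathcal Z/(\mathcal N_C+\mathcal I_k)$. The charge of $p$ is the image of $\xi^{-|p|}[p]$, and $\overline{\mathcal N}_C$ is invariant under $\xi^{\pm q}$. This proves the first claim.

For the linear type, $Q=\mathcal Z/\mathcal N_C$ is a finitely generated module over the Noetherian ring $A=\mathbb Z[\xi^q,\xi^{-q}]$. Given $0\ne\zeta\in Q$, choose a maximal ideal $\mathfrak m$ containing its annihilator. By Krull's intersection theorem, each element of $\bigcap_j\mathfrak m^jQ$ is annihilated by an element of $1+\mathfrak m$ (Atiyah and Macdonald, 1969, Theorem 10.17). Hence $\zeta\notin\mathfrak m^jQ$ for some $j$. A field that is finitely generated as a ring is finite, so $A/\mathfrak m^j$ is finite. Thus $\mathfrak m^j$ contains $k$ and $\xi^k-1$ for some $k$, and $\zeta$ is nonzero modulo $\mathcal I_k$.

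For the real type, $\mathcal Z/(\mathcal N_C+(\xi-1)^j\mathcal Z)$ is a finitely generated abelian group. The image of an element of $\overline{\mathcal N}_C$ is divisible by every $k\ge j$, so it is zero. ∎

**Lemma 4.2 (Realization).** *Fix $k$. For the real type, every $[0,1]$-valued function of $S_k$ is a $T^{O(1)}$-Lipschitz function of two traces, with $\lambda=1/3$ and $\lambda=1-T^{-k-1}/4$. For the linear type, it is an $O(1)$-Lipschitz function of a linear memory of bounded dimension. In both cases the metric entropy is polynomial in $T$.*

*Proof.* Lipschitz functions extend from subsets, so it suffices to separate histories with different summaries. If their last $k$ observations differ, the traces with $\lambda=1/3$ are at least $3^{-k}$ apart, because the most recent difference outweighs all earlier ones.

Otherwise $[h]-[h']\notin\mathcal I_k$. For the real type, some coordinate of this difference is $\sum_ja_j(\xi-1)^j$, with integers $|a_j|\le T^{j+1}$ and first nonzero index $j<k$. At $\xi=1-\delta$ with $\delta=T^{-k-1}/4$, its modulus is at least $\delta^j(1-2T^{k+1}\delta)=\delta^j/2$. The traces are therefore at least $\delta^k/2$ apart.

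For the linear type, evaluate $[h]$ at all $k$-th roots of unity. The difference is a nonzero integer vector modulo $\xi^k-1$, so Parseval's identity gives a constant separation. ∎

The next lemma is the heart of the paper. For a word $p$ and a state $x$, let

$$\mathcal R_T(f\mid p,x)=\mathbb E_x\big[(f(pm)-r(x_n))^2\big],\qquad n=T-|p|,$$

where $m$ and $x_n$ are the observations and the final state of an $n$-step run from $x$.

**Lemma 4.3 (Forgetting).** *Let $x\in C$, $|p|=|p'|$, and $[p]-[p']\in\overline{\mathcal N}_C$. Every cheap sequence satisfies*
$$\mathcal R_T(f_T\mid p,x)-\mathcal R_T(f_T\mid p',x)\to0 .$$

*Proof.* For windows, $f_T(pm)=f_T(p'm)$ once $T$ is large. For the other types, fix $\eta>0$ and let $W$ be an independent centered Gaussian vector with covariance $\sigma^2I$, where $\sigma=\eta/(L\sqrt d)$. Adding $W$ to the final memory changes the expected loss by at most $2L\,\mathbb E\|W\|\le2\eta$.

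Define an additive map by $z(\xi^jy)=\Lambda^j\phi(y)$ for $j\ge0$, so that the memory after $w$ is $z[w]$. Let $\Delta_{x,n}(a)$ be the total variation distance between the laws of

$$(z[m]+W,\ x_n)\qquad\text{and}\qquad(z[m]+W+a,\ x_n).$$

With $\zeta=[p]-[p']$, we have $z[pm]-z[p'm]=z(\xi^n\zeta)$. Since $\eta$ is arbitrary, it suffices to prove that $\Delta_{x,n}(z(\xi^n\zeta))\to0$.

*Step 1: monotonicity.* The function $\Delta_{x,n}$ is even and subadditive, and $\Delta_{x,n}(a)\le\|a\|/\sigma$. For $j\in q\mathbb N$ we also have

$$\Delta_{x,n+j}(a)\le\max_{x'\in C}\Delta_{x',n}(a), \tag{3}$$

$$\Delta_{x,n+j}(\Lambda^ja)\le\Delta_{x,n}(a). \tag{4}$$

For (3), condition on the first $j$ steps. For (4), apply the following random map to a pair $(Z,x_n)$. Run $j$ more steps, observing $m'$, and return $(\Lambda^jZ+z[m']+W',\,x_{n+j})$. Here $W'$ is an independent centered Gaussian with covariance $\sigma^2(I-\Lambda^j(\Lambda^j)^\top)$. This covariance is positive semidefinite, and $\Lambda^jW+W'$ has the law of $W$. A random map cannot increase total variation.

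*Step 2: parallel words.* Let $s\ne s'$ have length $\ell$ and both lead from $x'$ to $x''$ in $C$. Put $\zeta_0=[s]-[s']$. We claim that, uniformly for $T/2\le n\le T$,

$$\Delta_{x'',n}(z(\xi^n\zeta_0))\to0. \tag{5}$$

Run the chain from $\pi_C$ for $J=\lfloor n/\ell\rfloor$ blocks of length $\ell$. Let $B_j$ be the word and the final state of block $j$, and let $O=(z[m]+W,x_{J\ell})$. The possible vectors $z[m]$ form a translate of a set of memories of length-$T$ histories. They therefore lie in $N$ balls of radius $1/L$. Conditioning on the ball and using the capacity of the Gaussian channel gives

$$\sum_{j=1}^JI(B_j;O\mid x_0,B_{<j})\le\log|\mathcal X|+\log N+\tfrac d2\log(1+\eta^{-2})=o(T).$$

Block $j$ starts in $x'$ with probability $\pi_C(x')$. Given any such past, the values $(s,x'')$ and $(s',x'')$ of $B_j$ each have probability at least $\kappa=\min\{M_s(x',x''),M_{s'}(x',x'')\}$. The two resulting laws of $O$ are at distance

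$$\Delta_j=\Delta_{x'',n_j}(z(\xi^{n_j}\zeta_0)),\qquad n_j=(J-j)\ell.$$

Their distances to the law of $O$ given only the past sum to at least $\Delta_j$. By Pinsker's inequality, the $j$-th mutual information is at least $\pi_C(x')\kappa\Delta_j^2$. By (4), each $\Delta_j$ is at least the left side of (5). As $J\asymp T$, the claim follows.

*Step 3: the noise module.* An element of $\mathcal N_C$ is a finite sum of terms $\pm\xi^i([s]-[s'])$, and by subadditivity we may treat one term. Fix $j\in q\mathbb N$ so large that each state of $C$ reaches every state of $C$ in exactly $i+j$ steps. For any $x''\in C$ we can then write

$$\xi^{i+j}([s]-[s'])=[sw]-[s'w],$$

where $sw$ and $s'w$ lead from a common state to $x''$. Apply (5) with $n-j$ in place of $n$, and then (3). By Lemma 4.1, this settles the linear type.

For the real type, write $\zeta=\zeta_1+(\xi-1)^j\zeta_2$ with $\zeta_1\in\mathcal N_C$. The size is $O(\log T)$, so the argument above handles $\zeta_1$. Since $\lambda^n(1-\lambda)^j\le(j/n)^j$ on $[0,1]$, the second term shifts the memory by $O(T^{-j})$. This is $o(\sigma)$ when $j$ is a large enough constant. ∎

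The quotient $\mathcal Z/\overline{\mathcal N}_C$ may be infinite. We now show that a finite quotient suffices on typical histories.

Let $\operatorname{supp}_C(w)$ be the support of $M_w$ within $C\times C$. Among the words emitted by $C$, choose $u_C$ to minimize the cardinality of $\{\operatorname{supp}_C(au_C):a\text{ a possibly empty word}\}$. If $C$ emits $wu_C$, the set belonging to $wu_C$ is a subset of this one, and hence equal to it. So there is a word $c$ with

$$\operatorname{supp}_C(cwu_C)=\operatorname{supp}_C(u_C). \tag{6}$$

Fix $\ell_0\ge\max_C|u_C|$ so large that two classes emitting the same words of length at most $\ell_0$ emit the same words. Call $p=p_0mu$, with $|p_0|=|u|=\ell$, *$\ell$-typical for $C$* if $C$ emits $mu$ and $u$ contains every word of length at most $\ell_0$ that $C$ emits. As $\ell\to\infty$, the probability that $x_K$ lies in a class for which $y_1\cdots y_K$ is $\ell$-typical tends to one, uniformly in $K\ge2\ell$.

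**Lemma 4.4 (Finiteness).** *For every $\ell$ there is $k\ge\ell$ with the following property. If $p,p'$ have equal length, are $\ell$-typical for $C,C'$, and satisfy $S_k(p)=S_k(p')$, then $[p]-[p']\in\overline{\mathcal N}_C$.*

*Proof.* The two words share their last $\ell$ observations, so $C$ and $C'$ emit the same words. Write $p=p_0wu_Cu'$ and $p'=p_0'w'u_Cu'$ with $|p_0|=|p_0'|=\ell$. There are words $a,a'$ of equal length such that

$$\operatorname{supp}_C(awu_C)=\operatorname{supp}_C(a'w'u_C)\ne\emptyset. \tag{7}$$

This is trivial if $w$ is empty. Otherwise take $c,c'$ from (6), and define $a,a'$ by $aw=(cw)^{|c'w'|}$ and $a'w'=(c'w')^{|cw|}$.

Whether $a,a'$ satisfy (7) depends only on the supports of $wu_C$ and $w'u_C$. We may therefore choose them from a finite set that depends only on the environment. The words in (7) are parallel, so

$$[p]-[p']\equiv\xi^{|p|-\ell}\zeta\pmod{\mathcal N_C},\qquad\zeta=[p_0]-[p_0']-[a]+[a'].$$

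For fixed $\ell$, there are finitely many possible pairs $(C,\zeta)$. Choose $k\ge\ell$ such that each such $\zeta$ outside $\overline{\mathcal N}_C$ is also outside $\mathcal N_C+\mathcal I_k$. Equality of the summaries gives $\zeta\in\mathcal N_C+\mathcal I_k$, and the claim follows. ∎

## 5 Complexity of on-policy evaluation

### 5.1 Simulation by counters

**Theorem 5.1 (Simulation).** *For every environment and every $\epsilon>0$ there is $k$ such that every cheap sequence satisfies*
$$\mathcal R_T(S_k)\le\mathcal R_T(f_T)+\epsilon\qquad\text{for all large }T.$$

*Proof.* Choose $\ell$ so that typicality fails with probability at most $\epsilon$, and take $k$ from Lemma 4.4. Let $\bar z_t=[y_1\cdots y_t]\bmod\mathcal I_k$. Since $\bar z_t=\xi\bar z_{t-1}+y_t$, the pair $(x_t,\bar z_t)$ is a finite Markov chain. Its law converges along each residue class of $t$ modulo some $Q\in q\mathbb N$. Fix $K\ge2\ell+k$ such that this law is within $\epsilon$ of its limit, in total variation, for all $t\ge K-k$. Let $e_T(n)$ be the least return error of a function of $\bar z_T$ and the last $n$ observations.

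We first discard the beginning of the history. Write $h=pm$ with $|p|=K$. Using fresh randomness, draw $p'$ from the conditional law of $p$ given $S_k(p)$. Then $p'$ has the same law as $p$. By Lemma 4.4, with probability at least $1-2\epsilon$, the state $x_K$ lies in a class $C$ with $[p]-[p']\in\overline{\mathcal N}_C$. Given $(p,p',x_K)$, the rest of the episode is a run from $x_K$. There are finitely many such triples, so Lemma 4.3 gives

$$\mathbb E\big[(f_T(p'm)-r(x_T))^2\big]\le\mathcal R_T(f_T)+2\epsilon+o(1).$$

As $\xi$ is invertible, $\bar z_T$ and $m$ determine $\bar z_K$. Hence $f_T(p'm)$ is a randomized function of $\bar z_T$ and the last $T-K+k$ observations. Randomization does not reduce the least error, so

$$e_T(T-K+k)\le\mathcal R_T(f_T)+2\epsilon+o(1).$$

Next we discard the middle. For fixed $n$, the number $e_T(n)$ is a $1$-Lipschitz function of the law of $(x_{T-n},\bar z_{T-n})$. Along $T\equiv j\pmod Q$ it therefore has a limit $e^j(n)$, and $|e_T(n)-e^j(n)|\le\epsilon$ whenever $n\le T-K+k$. Each $e^j$ is nonincreasing. Choose a multiple $k'$ of $k$ with $e^j(k')\le\inf_ne^j(n)+\epsilon$ for all $j$. For large $T$,

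$$\mathcal R_T(S_{k'})\le e_T(k')\le e_T(T-K+k)+3\epsilon\le\mathcal R_T(f_T)+6\epsilon .$$

The choice of $k'$ did not involve $(f_T)$. Rescaling $\epsilon$ completes the proof. ∎

By Lemma 4.2, one fast and one slow trace thus match any bounded number of real traces with polynomial Lipschitz constants. For general linear memories, we obtain a sharp threshold.

**Corollary 5.2 (Dichotomy).** *For the linear type, let*
$$\epsilon^\star=\inf_k\limsup_T\,\{\mathcal R_T(S_k)-\mathcal R_T(v)\}.$$
*Every excess error above $\epsilon^\star$ is attained, for all large $T$, with bounded dimension and polynomial metric entropy. Every excess error below $\epsilon^\star$ requires size at least $cT$ for some $c>0$ and infinitely many $T$.*

*Proof.* The first claim is Lemma 4.2. If the second failed, the required size would be $o(T)$, contradicting Theorem 5.1. ∎

Size $O(T)$ always suffices, since a single trace with $\lambda=1/3$ determines the history.

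### 5.2 The solvable environments

It remains to decide when the summaries determine the value. For this we describe the part of a history whose influence never fades.

A *regime* $R$ is the union of all classes with a given output law $\nu(w)=\pi_CM_w\mathbf 1$. Let $\Pi$ be the diagonal projection onto $R$. Let $\mathcal S$ be the closure of $\{cM_w:c\ge0,\ w\text{ a nonempty word}\}$, which is closed under products. An *anchor* of $R$ is a nonzero matrix $E\in\mathcal S$ with $E=E^2=E\Pi$, of least possible rank.

**Lemma 5.3 (Anchors).** *Every regime has an anchor of the form $\lim_j(M_e/\varrho)^j$, where $e$ is a word and $\varrho$ is the spectral radius of $M_e$. Every anchor $E$ has the following properties.*

1. *There is a finite group $G\subset\mathcal S$ with identity $E$ such that each $X\in\mathcal S$ satisfies $EXE=c(X)g(X)$ with $c(X)\ge0$ and $g(X)\in G$.*
2. *If $g,g'\in G$ and the support of $g$ lies in that of $g'$, then $g=g'$.*
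3. *If $\alpha=\alpha E\ne0$, $X\in\mathcal S$, and $EX\ne0$, then $\alpha X\ne0$.*
4. *For large $n$, $\sum_{|m|=n}c(M_m)\asymp1$.*

*Proof.* See Appendix A.1. ∎

We fix one anchor per regime, and write $c(m),g(m)$ for $c(M_m),g(M_m)$. The next result says that an anchor can be inserted into a long random history with little effect.

**Lemma 5.4 (Normal form).** *To each word $u$ one can assign a regime $\hat R(u)$ and, for every regime, a word $b(u)$ and a matrix $X_u=EX_u\in\mathcal S$, such that the following holds for some $\theta<1$. Write $h=pu_1\cdots u_J$ with $J\ge1$ and $|p|\ge\ell=|u_j|$. Using the objects of the regime $\hat R(u_1)$, put*
$$\tilde\beta(h)=\mu M_p\prod_{j=1}^JM_{u_jb(u_j)}X_{u_j}.$$
*If $\ell\to\infty$ and $J\theta^\ell\to0$, then, uniformly in $|p|$,*
$$\mathbb P\big(x_T\notin\hat R(u_1)\big)\to0\qquad\text{and}\qquad\sum_h\|\mu M_h-\tilde\beta(h)\|_1\to0 .$$

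*Proof.* See Appendix A.2. ∎

It follows that $\mathbb P(\tilde\beta(h)=0)\to0$ and, by (2), that $\mathbb E|v(h)-V(\tilde\beta(h))|\to0$.

Put $\alpha_p=\mu M_pE$. We write $\alpha\sim\alpha'$ if

$$(\alpha M_wr)(\alpha'M_w\mathbf 1)=(\alpha'M_wr)(\alpha M_w\mathbf 1)\qquad\text{for all nonempty words }w. \tag{8}$$

By homogeneity and continuity, (8) then holds with any $X\in\mathcal S$ in place of $M_w$. Two words $p,p'$ of equal length *conflict in $R$* if $\alpha_p\not\sim\alpha_{p'}$. In other words, they can still lead to different values after the environment has forgotten all that it can.

**Theorem 5.5 (Characterization).** *For every environment and each of the three types, the following are equivalent.*

- *(a) For every $\epsilon>0$, some cheap sequence has excess error at most $\epsilon$ for all large $T$.*
- *(b) For every $\epsilon>0$ there is $k$ with $\mathcal R_T(S_k)\le\mathcal R_T(v)+\epsilon$ for all large $T$.*
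- *(c) In every regime $R$, any two conflicting words have different charges under an admissible conservation law of some class $C\subset R$.*

*Proof.* Lemma 4.2 gives (b) ⇒ (a), the window case being immediate.

*(c) ⇒ (b).* Apply Lemma 5.4 with $J=1$ and a large fixed $\ell$. Then $\tilde\beta(h)=\alpha_{hb(u)}X_u$, where $u$ consists of the last $\ell$ observations. Call $h$ *good* if $\tilde\beta(h)\ne0$ and $h$ is $\ell$-typical for a class in $\hat R(u)$. It is then typical for all classes in $\hat R(u)$, since they emit the same words. Good histories have probability close to one.

Take $k$ from Lemma 4.4, and let $h,h'$ be good with $S_k(h)=S_k(h')$. They share $u$, and $[hb(u)]-[h'b(u)]\in\overline{\mathcal N}_C$ for all $C\subset\hat R(u)$. By Lemma 4.1 and (c), these two words do not conflict. Applying (8) to $X_u$ gives $V(\tilde\beta(h))=V(\tilde\beta(h'))$. Thus, on good histories, the approximation $V(\tilde\beta)$ of $v$ is a function of $S_k$.

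*(a) ⇒ (c).* Suppose that $p,p'$ conflict in $R$, as witnessed by $w$, and that $[p]-[p']\in\overline{\mathcal N}_C$ for all $C\subset R$. For $\beta\ge0$ and $F:\mathcal Y^n\to[0,1]$, define

$$\operatorname{Reg}_n(\beta,F)=\sum_{|m|=n}\beta M_m\mathbf 1\,\big(F(m)-V(\beta M_m)\big)^2 .$$

This equals $\sum_x\beta(x)\,\mathbb E_x[(F(m)-r(x_n))^2]$ minus its minimum over $F$. In particular, it is $2$-Lipschitz in $\beta$ for $\|\cdot\|_1$. We claim that

$$\Gamma:=\limsup_n\min_F\big\{\operatorname{Reg}_n(\alpha_p,F)+\operatorname{Reg}_n(\alpha_{p'},F)\big\}>0 .$$

By Lemma 5.3, there are $g\in G$ and $c_1>0$ such that $\sum_{|m|=n,\,g(m)=g}c(m)\ge2c_1$ for infinitely many $n$. Since $\sum_m\|M_m\|_1=|\mathcal X|$, the terms with $c(m)\ge c_1\|M_m\|_1/|\mathcal X|>0$ contribute at least $c_1$. Choose a word $w'$ such that a multiple $M_{w'}/\kappa'$ is close to $g^{-1}M_w\in\mathcal S$. For all these $m$, the vector $\alpha_pM_{mw'}/(\kappa'c(m))$ is uniformly close to $\alpha_pM_w$, and likewise for $p'$. Hence $\alpha_pM_{mw'}$ and $\alpha_{p'}M_{mw'}$ both have mass $\gtrsim c(m)$, and their values differ by at least a positive constant. No choice of $F(mw')$ is close to both values, which proves the claim.

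Now choose a word $e$ and $\kappa>0$ with $\|M_e/\kappa-E\|_1\le\Gamma/8$. Given a cheap sequence, put $F(m)=f_T(pem)$, $F'(m)=f_T(p'em)$, and $n=T-|pe|$. Counting only histories that begin with $pe$ or $p'e$, the excess error is at least

$$\kappa\big\{\operatorname{Reg}_n(\alpha_p,F)+\operatorname{Reg}_n(\alpha_{p'},F')-\Gamma/2\big\}.$$

The vector $\alpha_{p'}$ is supported in $R$. By Lemma 4.3 applied to $pe$ and $p'e$, replacing $F'$ by $F$ changes this expression by $o(1)$. The excess error therefore has limit superior at least $\kappa\Gamma/2$. This number does not depend on the sequence, so (a) fails. ∎

Since (a) does not mention anchors, neither does the truth of (c) depend on their choice. To characterize tracking of the whole belief, apply the theorem to all indicator rewards. Two words then conflict for some reward exactly when $\alpha_p$ and $\alpha_{p'}$ are linearly independent.

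### 5.3 Stacked traces

A *stack of depth $D$* consists of memories in $\mathbb R^d$ that start at zero and satisfy

$$z^i_t=\Lambda_iz^i_{t-1}+\phi_i(y_t,z^1_t,\dots,z^{i-1}_t),\qquad i=1,\dots,D.$$

We require $\|\Lambda_i\|\le1$ and $\|\phi_i\|\le1$. The maps $\phi_i$ and the prediction are $L$-Lipschitz in the memories, with $L\ge1$.

For a regime $R$, let $G_0=\{g\in G:\alpha_pg\sim\alpha_p\text{ for all }p\}$. By Lemma 5.3(3), the relation $\sim$ is transitive on nonzero vectors $\alpha=\alpha E\ge0$. It is preserved by right multiplication with $G$. The condition defining $G_0$ also passes from $\alpha_p$ to $\alpha_pg'$ for $g'\in G$, by continuity. So $G_0$ is a normal subgroup, and we call $G/G_0$ the *group of the regime*.

Write $G^{(0)}=G$ and $G^{(i+1)}=[G^{(i)},G^{(i)}]$. The *derived length* of a group is the first $i$ for which this series is trivial, and is infinite if the group is not solvable. Let $\mathrm{dl}$ be the largest derived length among the groups of the regimes.

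**Theorem 5.6 (Stacks).**

1. *If $D\ge\max\{\mathrm{dl},1\}+1$, there are stacks of depth $D$ with $d=O(1)$ and $L=T^{O(1)}$ whose excess error tends to zero.*
2. *If $D\le\mathrm{dl}-2$, there is $\epsilon>0$ such that every sequence of stacks of depth $D$ with $d\log(LT)=o(T^{1/D})$ has excess error at least $\epsilon$ for infinitely many $T$.*

*In particular, polynomial cost is attainable at some fixed depth if and only if the groups of all regimes are solvable.*

*Proof.* By Lemma 5.4, the value is essentially determined by the two ends of the history and a product in $G/G_0$. Each layer can compute one abelian factor of this product, and no more. The complete proof is in Appendix A.3. ∎

## 6 Examples

The criteria become elementary when the sensor noise has the same support in all recurrent states.

**Corollary 6.1 (Noisy sensors).** *Suppose that $M_y(x,x')=p(x'\mid x)\,p(y\mid x')$, and that $p(\cdot\mid x)$ has the same support $\mathcal Y_0$ for every recurrent state $x$.*

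1. *For both the real and the linear type, condition (c) holds if and only if conflicting words remain different when all observations in $\mathcal Y_0$ are replaced by a blank.*
2. *If $\mathcal Y_0=\mathcal Y$, then for every $\epsilon>0$, a window of constant length matches every linear memory of size $o(T)$ up to return error $\epsilon$, for all large $T$.*
3. *Stacks of depth two achieve vanishing excess error with $d=O(1)$ and $L=T^{O(1)}$.*

*Proof.* All words over $\mathcal Y_0$ of a given length are parallel in every class. So words that agree after blanking satisfy $[p]-[p']\in\mathcal N_C$. If they disagree, some $y\notin\mathcal Y_0$ occupies different sets of positions, and the sums of $t^j$ over these sets differ for some $j\ge0$. For a large modulus, the polynomial law $\chi_t(y')=t^j\mathbf 1\{y'=y\}$ separates the words.

If $\mathcal Y_0=\mathcal Y$, then Lemma 4.3 for the linear type applies to all pairs of equal length. The proof of Theorem 5.1 then goes through with the window summaries.

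Finally, the support of $\Pi M_w$, and hence that of $EM_wE$, is the same for all long words $w$ over $\mathcal Y_0$. Approximating each factor of $g=gE\cdots E$ by a word shows that this support contains that of every $g\in G$. By Lemma 5.3(2), $G$ is trivial. ∎

Four environments show that all levels of the classification are distinct. "Yes" means that every positive excess error is attainable at polynomial cost.

| Environment | Window | Real traces | Linear memory | Stack |
|---|---|---|---|---|
| T-maze | no | yes | yes | yes |
| Signed counter | no | no | yes | yes |
| Noisy T-maze | no | no | no | yes |
| Five-cup shell game | no | no | no | no |

**T-maze.** The first observation, $\mathtt a$ or $\mathtt b$, determines the reward. The corridor emits only $\mathtt o$. The two cues conflict, and the number of $\mathtt a$'s modulo $2$ separates them.

**Signed counter.** The observations are fair bits, $x_0=0$, $x_t=y_t-x_{t-1}\bmod3$, and $r(x)=\mathbf 1\{x=0\}$. The law $\chi_t(y)=(-1)^ty\bmod3$ determines the state. The words $101$ and $010$ are parallel, and $1-\xi+\xi^2$ is a unit modulo every power of $\xi-1$. Hence no polynomial law separates two words of equal length, and factors outside $[0,1)$ are necessary.

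**Noisy T-maze.** The corridor emits $\mathtt o$, $\mathtt a$ and $\mathtt b$ with fixed positive probabilities, independently of the cue. The cues still conflict, and Corollary 6.1 applies with $\mathcal Y_0=\mathcal Y$. Any positive noise level turns the polynomial complexity of the T-maze into an exponential one.

**Shell game.** A ball starts under the first of five cups, which are shuffled by observed uniform permutations. The reward is one if the ball ends under the first cup. Here $E=I$ and the group is $S_5$, which is not solvable. Permutations that differ by a transposition are parallel, so no law separates words of equal length.

## 7 Discussion & conclusion

We determined what a linear memory retains over a long episode in a finite environment: the recent past and the charges of conservation laws. This yields a necessary and sufficient condition for solvability with memory traces, and a gap between polynomial and exponential complexity for linear memories. It also shows what different design choices can add. Further real traces add nothing to a fast and a slow one. Complex factors give access to periodic laws, and a second layer overcomes sensor noise. The proof of Theorem 5.1 uses only that the loss is bounded and Lipschitz in the memory, so it also covers the choice of a final action by a Lipschitz stochastic policy.

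The classification has limits. Its constants and polynomial degrees depend on the environment and the accuracy. It does not describe families whose probabilities change with $T$, such as chains with vanishing switching rates, where traces can also help by averaging. Condition (c) quantifies over all words, and we have not shown that it is decidable. Control throughout the episode, where the memory influences later observations, remains open.

## References

- Atiyah, M. F. and Macdonald, I. G. *Introduction to Commutative Algebra.* Addison-Wesley, 1969.
- Benjamini, I., Duminil-Copin, H., Kozma, G., and Yadin, A. Disorder, entropy and harmonic functions. *Ann. Probab.*, 2015.
- Chigansky, P. and van Handel, R. A complete solution to Blackwell's unique ergodicity problem for hidden Markov chains. *Ann. Appl. Probab.*, 2010.
- Eberhard, O., Muehlebach, M., and Vernade, C. Partially observable reinforcement learning with memory traces. *ICML*, 2025.
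- Efroni, Y., Jin, C., Krishnamurthy, A., and Miryoosefi, S. Provable reinforcement learning with a short-term memory. *ICML*, 2022.
- Flor, P. On groups of non-negative matrices. *Compositio Math.*, 1969.
- François, A., Orvieto, A., and Bach, F. An uncertainty principle for linear recurrent neural networks. arXiv:2502.09287, 2025.
- Ganguli, S., Huh, D., and Sompolinsky, H. Memory traces in dynamical systems. *PNAS*, 2008.
- Golowich, N., Moitra, A., and Rohatgi, D. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735, 2022.
- Goreinov, S., Tyrtyshnikov, E., and Zamarashkin, N. A theory of pseudoskeleton approximations. *Linear Algebra Appl.*, 1997.
- Hosseini, K., Lovett, S., and Yaroslavtsev, G. Optimality of linear sketching under modular updates. *CCC*, 2019.
- Kaijser, T. A limit theorem for partially observed Markov chains. *Ann. Probab.*, 1975.
- Kochman, F. and Reeds, J. A simple proof of Kaijser's unique ergodicity result for hidden Markov α-chains. *Ann. Appl. Probab.*, 2006.
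- Krohn, K. and Rhodes, J. Algebraic theory of machines I. *Trans. Amer. Math. Soc.*, 1965.
- Li, Y., Nguyen, H. L., and Woodruff, D. P. Turnstile streaming algorithms might as well be linear sketches. *STOC*, 2014.
- Merrill, W., Petty, J., and Sabharwal, A. The illusion of state in state-space models. *ICML*, 2024.
- Miltersen, P. B., Nisan, N., Safra, S., and Wigderson, A. On data structures and asymmetric communication complexity. *J. Comput. Syst. Sci.*, 1998.
- Nummelin, E. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete*, 1978.
- Shakerinava, M., Khavari, B., Ravanbakhsh, S., and Chandar, S. The expressive limits of diagonal SSMs for state-tracking. *ICLR*, 2026.
- Shikder, A. N., Dey, R., Minac, J., and Muller, L. E. Symmetry in time: a representation theory of linear recurrent memory. arXiv:2611.17162, 2026.
- Zhang, Z., Chen, Y., Imani, M., and Lan, T. Minimal Markovization via stable quotients in holonomy-cover decision processes. arXiv:2607.27132, 2026.
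- Zhao, Y., Eberhard, O., Khammassi, M., Sayed, A. H., and Muehlebach, M. Why linear recurrent memory works in partially observable reinforcement learning. *ICML*, 2026.

## A Proofs

We use two facts throughout. First, $\Pi X=\Pi X\Pi$ for all $X\in\mathcal S$, and for each class $C\subset R$ the $C\times C$ block of $M_w$ has norm $\asymp\nu(w)$. Taking limits, this block of any $X\in\mathcal S$ has norm $\asymp\|\Pi X\|_1$. Fix a finite set $\mathcal W$ of nonempty words that connects all ordered pairs of states of one such class. Joining the largest entries of two blocks gives

$$\max_{a\in\mathcal W}\|\Pi XM_aX'\|_1\gtrsim\|\Pi X\|_1\|\Pi X'\|_1\qquad(X,X'\in\mathcal S). \tag{9}$$

Second, distinct regimes have distinct limiting word frequencies. By the ergodic theorem, there is a rule $\hat R$ such that

$$\mathbb P_x\big(x_\ell\notin\hat R(y_1\cdots y_\ell)\big)\to0\qquad\text{for every }x\in\mathcal X. \tag{10}$$

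### A.1 Proof of Lemma 5.3

Let $\rho$ be the least rank of a nonzero matrix $\Pi X$ with $X\in\mathcal S$.

*Claim: if $X=X\Pi\in\mathcal S$ and both $X$ and $X^2$ have rank $\rho$, then $(X/\varrho)^{|\mathcal X|!}$ is idempotent, where $\varrho$ is the spectral radius of $X$.*

The matrix $X$ is invertible on its column space $U$. Any limit point $Z$ of $X^j/\|X^j\|_1$ has its columns in $U$, so $X\Pi Z=XZ\ne0$. Thus $\Pi Z\ne0$, and $Z$ has rank $\rho$. It follows that the powers of $X|_U$ have bounded condition numbers. Hence $X|_U$ is diagonalizable over $\mathbb C$, and all its eigenvalues have modulus $\varrho$. By the Perron–Frobenius theorem, they are $\varrho$ times roots of unity of order at most $|\mathcal X|$. This proves the claim.

*Existence.* Consider sums over the words $u$ of length $\ell$ with $\hat R(u)=R$. By (10), for large $\ell$ and some positive $\delta_\ell\to0$,

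$$\sum\|M_u(I-\Pi)\|_1\le\delta_\ell,\qquad\sum\|\Pi M_u\|_1\ge\tfrac12,\qquad\sum\|M_u\|_1\le|\mathcal X|.$$

So some $u$ with $\Pi M_u\ne0$ satisfies

$$\|M_u\|_1+\|M_u(I-\Pi)\|_1/\delta_\ell\le2(|\mathcal X|+1)\|\Pi M_u\|_1 .$$

A limit point of $M_u/\|\Pi M_u\|_1$ is a matrix $X_0=X_0\Pi\in\mathcal S$ with $\Pi X_0\ne0$. Take $X'\in\mathcal S$ such that $\Pi X'$ has rank $\rho$. For suitable $a,b\in\mathcal W$, the matrix $X=X_0M_aX'M_b$ has a positive diagonal entry in $R$. It satisfies $X=X\Pi$, has rank at most $\rho$, and has $\Pi X^2\ne0$. The claim therefore yields an idempotent of rank $\rho$. Conversely, a nonzero $E=E^2=E\Pi$ in $\mathcal S$ equals $E\Pi E$, so its rank is at least $\rho$. Thus anchors exist and have rank $\rho$.

To obtain an anchor from a single word, let a multiple $X$ of $M_e$ be close to an anchor. Then $X$ has $\rho$ eigenvalues near one and the rest near zero. So does its restriction to row vectors supported in $R$. The spectral part $X_1$ belonging to the eigenvalues near one therefore satisfies $X_1=X_1\Pi$. Normalized powers of $X_1$ and of $X$ have the same limit points, so the proof of the claim applies to $X_1$. The word $e^{|\mathcal X|!}$ then has the required property.

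*Properties.* If $EX\ne0$, then $EX=E\Pi EX$ has rank $\rho$. So $X$ is injective on the row space of $E$, which gives (3).

Similarly, a nonzero $EXE$ has rank $\rho$, with the same range and kernel as $E$. Let $c(X)$ be its spectral radius and $g(X)=EXE/c(X)$. If $EXE=0$, put $c(X)=0$ and $g(X)=E$. By the claim, $g(X)^{|\mathcal X|!}=E$, and $c(X)^\rho$ is the modulus of the determinant of $EXE$ on the range of $E$. Hence the matrices $g(X)$ form a group $G\subset\mathcal S$.

If the support of $g$ lies in that of $g'$, then $g'\ge\delta g$ entrywise for some $\delta\in(0,1)$. So $g'g^{-1}-\delta E$ is nonnegative. Its nonzero eigenvalues are $\omega-\delta$, where $\omega$ ranges over the nonzero eigenvalues of $g'g^{-1}$, which are roots of unity. Its spectral radius is a positive eigenvalue and so equals $1-\delta$. As $|\omega-\delta|>1-\delta$ for $\omega\ne1$, all $\omega$ equal one, and $g'=g$. This proves (2). It also shows that $G$ is finite, which completes (1).

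Finally, $\sum_mc(m)\asymp\|EP^nE\|_1$. The trace of $E$ is positive, so $E(x,x)>0$ for some $x\in R$, and $P^n(x,x)$ has a positive limit. This gives (4). ∎

### A.2 Proof of Lemma 5.4

Fix a regime. Put $N_u=\Pi M_u$ and $\varphi(u)=\|\wedge^{\rho+1}N_u\|^{1/(\rho+1)}$, using the operator norm of the exterior power. Then $\varphi(uu')\le\varphi(u)\varphi(u')$ and $\varphi(u)\lesssim\nu(u)$. We first show that

$$\sum_{|u|=\ell}\varphi(u)\lesssim\theta^\ell\qquad\text{for some }\theta<1. \tag{11}$$

Given $\eta>0$, approximating $E$ gives a word $e$ with $\nu(e)>0$ and $\varphi(e)\le\eta\nu(e)$. Let $\#(u)$ count the occurrences of $e$ in $u$ at offsets divisible by $q$. Splitting $u$ at an occurrence gives

$$\sum_u\#(u)\varphi(u)\lesssim\ell\,\eta\,\nu(e).$$

So the words with $\#(u)\ge\nu(e)\ell/(2q)$ contribute $O(\eta)$ to the sum in (11). By the ergodic theorem, the remaining words have vanishing $\nu$-probability. The sum therefore tends to zero. As it is submultiplicative in $\ell$, it decays exponentially.

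Next we use a skeleton approximation (cf. Goreinov et al., 1997). If $\nu(u)=0$, put $X_u=0$ and choose any $b(u)$. Otherwise, two applications of (9) give $a,b\in\mathcal W$ with $c(aub)\gtrsim\nu(u)$, and we define

$$b(u)=b,\qquad X_u=c(aub)^{-1}g(aub)^{-1}M_{au}.$$

The matrices $Y_u=M_{b(u)}X_u$ are uniformly bounded, because $E=E\Pi$ and $\|\Pi M_{au}\|_1\lesssim\nu(u)$.

Factor $E=BA$ with $AB=I_\rho$, and let $e_x$ be the standard basis vectors. By the Schur complement formula,

$$\det\left[\begin{pmatrix}AM_a\\ e_x^\top\end{pmatrix}N_u\begin{pmatrix}M_bB& e_{x'}\end{pmatrix}\right]=\det(AM_aN_uM_bB)\cdot(N_u-N_uY_u)(x,x').$$

The left side is $O(\varphi(u)^{\rho+1})$, and the determinant on the right has modulus $c(aub)^\rho\gtrsim\nu(u)^\rho$. Hence $\|N_u-N_uY_u\|_1\lesssim\varphi(u)$.

Let $\delta_j$ be the sum, over $p,u_1,\dots,u_j$, of the $\ell_1$-distance between $\mu M_{pu_1\cdots u_j}$ and $\mu M_p\prod_{i\le j}M_{u_i}Y_{u_i}$. Splitting $M_{u_1}=N_{u_1}+(I-\Pi)M_{u_1}$ and using (11) gives

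$$\delta_1\lesssim\theta^\ell+\mathbb P\big(x_{|p|}\notin\hat R(u_1)\big).$$

This probability tends to zero by (10), since $x_{|p|}$ is recurrent with high probability. As regimes are closed, it also bounds $\mathbb P(x_T\notin\hat R(u_1))$.

After the first block, the approximating vectors are supported in $\hat R(u_1)$ and have total mass at most $1+\delta_j$. So (11) gives $\delta_{j+1}\le\delta_j+O(\theta^\ell)(1+\delta_j)$. Therefore

$$1+\delta_J\le(1+\delta_1)\big(1+O(\theta^\ell)\big)^J\to1.\qquad∎$$

### A.3 Proof of Theorem 5.6

**Upper bound.** Apply Lemma 5.4 with $\ell\asymp\log T$, $T\theta^\ell\to0$, and $\ell\le|p|<2\ell$. The vector $\tilde\beta(h)$ is a nonnegative multiple of

$$\alpha_{pu_1b(u_1)}\,g_1\cdots g_{J-1}\,X_{u_J},\qquad g_j=g\big(X_{u_j}M_{u_{j+1}b(u_{j+1})}\big).$$

When it is nonzero, its value depends only on $pu_1$, on $u_J$, and on the image of $g_1\cdots g_{J-1}$ in $\bar G=G/G_0$. We compute these data for all regimes in parallel.

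Layer 1 holds a clock and a trace with $\lambda=1/3$. It reveals the time and the last $3\ell$ observations at precision $T^{-O(1)}$. In particular, it determines the current increment $a_t\in\bar G$, defined as $g_j$ at the end of $u_{j+1}$ and as the identity otherwise. All higher layers have $\Lambda_i=I$. Layer 2 stores $pu_1$ in one coordinate, as one of $T^{O(1)}$ equally spaced numbers.

The product $\gamma_t=a_1\cdots a_t$ is computed by the classical cascade construction. Suppose that layers $1,\dots,i+1$ determine $\gamma_t$ modulo $\bar G^{(i)}$, as they trivially do for $i=0$. Let $\tau$ choose coset representatives, with $\tau(1)=1$. These layers then determine

$$\tau(\gamma_{t-1})\,a_t\,\tau(\gamma_t)^{-1}\in\bar G^{(i)}.$$

Layer $i+2$ counts how often each value of this element has occurred. The product of the elements telescopes to $\gamma_t\tau(\gamma_t)^{-1}$, so the counts determine $\gamma_t$ modulo $\bar G^{(i+1)}$.

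Each map in this construction is prescribed on finitely many inputs, and inputs with different outputs are at least $T^{-O(1)}$ apart. It therefore has a $T^{O(1)}$-Lipschitz extension with the required range.

**Lower bound.** We first treat independent group elements, by an argument in the style of round elimination (Miltersen et al., 1998). A distribution is *spread* over a finite set if it is supported there and is at least half the uniform distribution.

**Lemma A.1.** *Let $\gamma_1,\dots,\gamma_J$ be independent and uniform on a finite group $H$. Let the history consist of $J$ consecutive segments of fixed lengths, the $j$-th being a function of $\gamma_j$. Consider a stack of depth $D$ with $b=d\log(LT)\le T$, and put $n_0=\lfloor J^{1/D}\rfloor$. There is a random variable $\Phi$ such that the prediction is within $1/T$ of a function of $\Phi$ and, except with probability $e^{O(b)}0.9^{n_0}$, the law of $\gamma_1\cdots\gamma_J$ given $\Phi$ is spread over a coset of $H^{(D)}$. The implied constant depends only on $D$ and $H$.*

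*Proof.* Arrange the segments in nested blocks. Level 0 consists of the segments, and level $D$ is the whole history. Each block of level $i$ has at least $n_0$ consecutive children of level $i-1$.

Let $\eta=(2LTd)^{-D-2}$. We define approximate memories $\hat z^i$ layer by layer. Within a block of level $i$, run layer $i$ on the inputs $\hat z^{<i}$ from a *restart value*, which is zero for the first block. If the block ends at time $t'$, each child contributes

$$\sum_{t\in\text{child}}\Lambda_i^{t'-t}\phi_i(y_t,\hat z_t^{<i}).$$

Round these contributions to $\eta\mathbb Z^d$, and let $\Sigma$ be their sum. The next restart value is $\Sigma$ plus the previous one multiplied by the appropriate power of $\Lambda_i$.

The largest error $\epsilon_i$ in layer $i$ satisfies $\epsilon_i\le T\sqrt d\,\eta+TL\sum_{j<i}\epsilon_j$. Hence the restart values at time $T$ determine the prediction to within $1/T$.

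Let $\Phi_0$ be constant. Let $\Phi_i$ consist of $\Phi_{i-1}$ and, for each block of level $i$, its sum $\Sigma$ and its group product modulo $H^{(i)}$. Given $\Phi_{i-1}$, all restart values of the lower layers are known. Each child's contribution is then a function of that child's own elements $\gamma_j$. By induction, the blocks of level $i$ are independent given $\Phi_i$.

Condition on $\Phi_{i-1}$, and suppose that each child's product is spread over a coset of $A=H^{(i-1)}$. Since $A$ is normal, the product of a block is $a=\prod_ja_j$ times a constant, where the $a_j$ belong to different children and are spread over $A$. Let $\tau$ be an irreducible unitary representation of $A$ of dimension at least two. For unit vectors $u,u'$, Schur orthogonality gives

$$\mathbb E|\langle u,\tau(a_j)u'\rangle|\le\tfrac12+\tfrac1{2\sqrt2}<0.9 .$$

So $\|\mathbb E[\psi\,\tau(a_j)]\|\le0.9$ for every function $\psi$ of that child with $|\psi|=1$. Expanding the indicator of $\{\Sigma=s\}$ in characters of $\eta\mathbb Z^d$ and using independence, we obtain

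$$\big\|\mathbb E[\mathbf 1\{\Sigma=s\}\,\tau(a)]\big\|\le0.9^{n_0}.$$

In the Fourier inversion formula on $A$, the one-dimensional representations give the average over a coset of $A^{(1)}=H^{(i)}$. Therefore

$$\left|\mathbb P(\Sigma=s,\,a=a_0)-\frac{\mathbb P(\Sigma=s,\,a\in a_0H^{(i)})}{|H^{(i)}|}\right|\le0.9^{n_0}.$$

Given any sum and coset of joint probability at least $2|H|\,0.9^{n_0}$, the product is thus spread over that coset. There are $e^{O(b)}$ such pairs, and at most $DT$ blocks in total. A union bound proves the lemma with $\Phi=\Phi_D$. ∎

We now find independent group elements inside the environment. Choose a regime whose group has derived length at least $D+2$, and put $H=G^{(1)}$. Then $H^{(D)}\not\subset G_0$. So there are $\gamma_*\in H^{(D)}$, words $p,w$, and $c_0>0$ such that $\psi(\gamma,t)=|\alpha_p\gamma M_w(r-t\mathbf 1)|$ satisfies

$$\psi(E,t)+\psi(\gamma_*,t)\ge c_0\qquad\text{for all }t\in[0,1]. \tag{12}$$

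*Words of equal length.* Every $g\in G$ is a limit of multiples of matrices $M_s$, so some $M_s$ dominates a positive multiple of $g$ entrywise. Write each $\gamma\in H$ as a product of commutators and concatenate the corresponding words. Reordering each commutator gives a word of the same length that dominates a multiple of $E$. Concatenate the original word for $\gamma$ with the reordered words for all other elements of $H$. This gives words $w_\gamma$ of a common length $\ell$ and a number $\kappa>0$ with $M_{w_\gamma}\ge\kappa\gamma$. By Lemma 5.3(2), these words are distinct.

*Splitting.* In the manner of Nummelin (1978), split $M_{w_\gamma}$ into a *marked* part $\kappa\gamma$ and an unmarked remainder. All other blocks of length $\ell$ are unmarked. This defines an HMM with additional outputs and the same law of observations. For $n$ a multiple of $\ell$, a *pattern* $\omega$ records the positions of the marked blocks and the contents of the unmarked ones in a word of length $n$.

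A product $U$ of unmarked matrices is a signed sum of elements of $\mathcal S$, each dominated by the matrix of the underlying word. By Lemma 5.3(1) and (2), $EUE$ is a nonnegative multiple of an element of $G$. For a pattern with $J$ marks, it follows that

$$\kappa^JEU_0\gamma_1U_1\cdots\gamma_JU_JE=c_\omega\,\gamma_1'\cdots\gamma_J'\,g_\omega .$$

Here $c_\omega\ge0$ and $g_\omega\in G$ depend only on $\omega$, and $\gamma'_j$ is the conjugate of $\gamma_j$ by an element depending only on $\omega$. The matrix on the left is dominated by $EM_mE$ for the underlying word $m$, so its group element is $g(m)$ whenever $c_\omega>0$.

Thus the measure $c(m)$ is a mixture over patterns, in each of which $g(m)=\gamma_1'\cdots\gamma_J'g_\omega$ with independent uniform $\gamma_j'\in H$. Every element of $G$ has a nonzero row in every class of $R$. From any state of $R$, a mark therefore occurs within a bounded number of blocks with probability bounded below. So, for some $c>0$, the patterns with $J<cn$ have total weight $o(1)$.

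*Conclusion.* By Lemma 5.3(4), there are $g\in G$ and $c_1>0$ such that the words with $g(m)\in H^{(D)}g$ have total weight at least $c_1$ for infinitely many such $n$. Choose words $e,w'$ such that multiples of $M_e$ and $M_{w'}$ are within $\eta$ of $E$ and $g^{-1}M_w$. Restricting to histories $h=pemw'$ gives, for some $\kappa'>0$,

$$\mathbb E|v-f|=\sum_h|\mu M_h(r-f(h)\mathbf 1)|\ \ge\ \kappa'\Big\{\sum_{|m|=n}c(m)\,\psi\big(g(m)g^{-1},f(pemw')\big)-O(\eta)\Big\}.$$

Apply Lemma A.1 within each pattern with $J\ge cn$. Its exceptional probability is $o(1)$, uniformly in the pattern. Outside the exceptional event, if $g(m)\in H^{(D)}g$, then $g(m)g^{-1}$ takes each of the values $E$ and $\gamma_*$ with conditional probability at least $1/(2|H|)$, while the prediction is nearly constant. By (12), the last sum is at least $c_0c_1/(2|H|)-o(1)$.

This bound does not depend on $\eta$, so we may fix $\eta$ small. Then $\mathbb E|v-f|$ is bounded below for infinitely many $T$, by a constant that does not depend on the stacks. The excess error is at least its square. ∎
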